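# Finite Termination and Cycling of Projected Dynamical Systems for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the flow of the projected field $\Pi_{T_C(x)}(-J^*F(x))$ of a continuous monotone variational inequality with a weak sharp solution set, in a smooth, strictly convex and reflexive Banach space. If the space is a Hilbert space or has dimension at most two, every trajectory defined on $[0,\infty)$ reaches a solution in finite time. In every other such space there is a continuous strictly monotone problem on a tetrahedron which has a unique weak sharp solution and a nonconstant periodic trajectory.

**Keywords** Variational inequality problem · Weak sharp minima · Finite termination · Projected dynamical system · Generalized projection · Expansive motion

**Mathematics Subject Classifications** 49J40 · 47H05 · 34C25 · 46C15

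## 1 Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space, let $C\subset E$ be closed and convex, and let $F:C\to E^*$ be monotone and continuous. We consider the problem of finding $z\in C$ with

$$\langle x-z,F(z)\rangle\ge0\quad\text{for all }x\in C. \tag{1}$$

Its solution set $S$ is supposed to be nonempty. With (1) one associates the field

$$G(x):=\Pi_{T_C(x)}(-J^*F(x)), \tag{2}$$

where $\Pi$ is the generalized projection, $T_C(x)$ is the tangent cone and $J^*$ is the duality mapping of $E^*$.

Matsushita and Xu [13] showed that $G(x)$ is the feasible direction of steepest descent for $\langle\cdot,F(x)\rangle$, and they used its norm as a residual. If $S$ is weak sharp and $F$ is paramonotone, then every sequence in $C$ with $G(x_n)\to0$ eventually lies in $S$. They deduced that the proximal point algorithm terminates in uniformly smooth and uniformly convex spaces. For related results see [3, 9, 14].

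Thus, under these assumptions, $G$ vanishes on $S$ and is bounded away from zero elsewhere. We ask whether one arrives at $S$ by *following* $G$, that is, along the trajectories of

$$\dot x(t)=G(x(t)). \tag{3}$$

In Hilbert spaces, (3) is the classical projected dynamical system [5, 16, 18], and it generates a semigroup of nonexpansive mappings [2]. Finite-time attraction in Euclidean space is discussed in [16]. Projected systems in Banach spaces were introduced in [7]. In non-Euclidean norms, even gradient flows of convex functions need not be nonexpansive [17]. This does not decide our question, because those gradient flows do terminate under weak sharpness (Remark 2). We have not found the question for monotone $F$ in the literature.

The purpose of this paper is to determine the spaces in which the answer is always affirmative. They are exactly the Hilbert spaces and the normed planes (Theorem 4). In each of the remaining spaces, for instance in $\ell_p^3$ with $1<p<\infty$ and $p\neq2$, we construct a periodic trajectory of a strictly monotone problem with a weak sharp solution. We do not treat the existence of trajectories from arbitrary initial points.

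The construction has to respect a rigid constraint. Monotonicity keeps the speed of a regular trajectory from increasing (Remark 1). Along a periodic one, $F$ must therefore act like an infinitesimal motion of a closed curve which preserves arc length and shortens no chord. Such motions are familiar from Sallee's stretching of space curves [19] and from the work of Connelly, Demaine and Rote [4], and we borrow the idea of opening a curve about a hinge from that subject. A non-Euclidean norm in dimension three supplies a nonplanar closed orbit of a skew operator, and such a curve can be opened. A fixed point argument then makes the curve and its motion compatible with (3).

Section 2 fixes the notation and states the results we quote. Section 3 contains the lemmas, and Section 4 the main theorems. In Section 5 we compare (3) with the proximal point algorithm and give an explicit periodic trajectory in $L_p$.

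## 2 Basic Definitions and Preliminaries

The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is an odd, positively homogeneous bijection with inverse $J^*$. In finite dimensions both mappings are continuous, and both norms are $C^1$ away from the origin.

We write $P_S$ for the metric projection onto the closed convex set $S$, $N_S(z)$ for its normal cone, and $D^\circ$ for the polar cone of a set $D$. By the definition of the generalized projection [1], $G(x)$ is the unique minimizer of $\|v\|^2+2\langle v,F(x)\rangle$ over $T_C(x)$. Hence

$$\langle G(x),F(x)\rangle=-\|G(x)\|^2,\qquad \langle w,F(x)+JG(x)\rangle\ge0\quad\text{for all }w\in T_C(x). \tag{4}$$

In particular, $\|G(x)\|\le\|F(x)\|$. Following [9, 13], we call $S$ *weak sharp* if

$$-F(x)\in\operatorname{int}\bigcap_{z\in S}\big(T_C(z)\cap J^*N_S(z)\big)^\circ\quad\text{for all }x\in S. \tag{5}$$

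A *trajectory* is a locally absolutely continuous mapping $x:[0,\infty)\to C$ which satisfies (3) almost everywhere. It *terminates* if it equals a fixed point of $S$ for all large $t$.

A set $M\subset E\times E^*$ is *strictly monotone* if $\langle x-x',y-y'\rangle>0$ for any two distinct elements $(x,y),(x',y')$ of $M$. A mapping is strictly monotone if its graph is. It is *paramonotone* if it is monotone and $\langle x-x',F(x)-F(x')\rangle=0$ implies $F(x)=F(x')$. Strictly monotone mappings and gradients of convex functions are paramonotone.

We use the following results. The Euclidean norm of $\mathbf R^d$ is denoted by $|\cdot|$.

1. (Kirszbraun [12]) A nonexpansive mapping from a subset of $(\mathbf R^d,|\cdot|)$ into $(\mathbf R^d,|\cdot|)$ has a nonexpansive extension to $\mathbf R^d$.
2. (James [10]) A smooth normed space of dimension at least three is an inner product space if, for every $e$, the set $\{v:\langle e,Jv\rangle=0\}$ is closed under addition.
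3. (Fan [6], Glicksberg [8]) A set-valued mapping of a nonempty compact convex subset of a normed space into itself has a fixed point if its graph is closed and its values are nonempty and convex.
4. ([13, Theorem 1(i)]) If $F$ is paramonotone and (5) holds, then $\inf_{x\in C\setminus S}\|G(x)\|>0$.

## 3 Lemmas

The first two lemmas serve the affirmative part.

**Lemma 1** *Assume (5), and let $S_0\subset S$ be compact. There is $\alpha>0$ such that*

$$\langle x-z,JG(x)\rangle\le-\alpha\,d(x,S)\quad\text{for all }x\in C,\ z\in S_0.$$

*Proof* Since $F(S_0)$ is compact, there is $\alpha>0$ such that, for each $z\in S_0$, the closed ball of radius $\alpha$ about $-F(z)$ lies in the intersection in (5). The vector $v=x-P_Sx$ belongs to $T_C(P_Sx)\cap J^*N_S(P_Sx)$, so $\langle v,F(z)\rangle\ge\alpha\|v\|$. Also $\langle P_Sx-z,F(z)\rangle\geq0$. By (4) with $w=z-x$ and by monotonicity,

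$$\langle x-z,JG(x)\rangle\le-\langle x-z,F(x)\rangle\le-\langle x-z,F(z)\rangle\le-\alpha\|v\|.\qquad\square$$

Let $Q$ denote the rotation of $\mathbf R^2$ through $\pi/2$. The norm in the next lemma is the classical antinorm of a normed plane.

**Lemma 2** *Let $\dim E=2$. Identify $E$ and $E^*$ with $\mathbf R^2$, and put $N(w)=\|Qw\|_{E^*}$. For $w\ne0$, the directional derivative $N'(w;v)$ has the same sign as $\langle w,Jv\rangle$.*

*Proof* We have $N'(w;v)=\langle J^*Qw,Qv\rangle/N(w)$. This vanishes exactly when $v$ is a multiple of $J^*Qw$. Equivalently, $Jv$ is a multiple of $Qw$, that is, $\langle w,Jv\rangle=0$. Both expressions are continuous and odd in $v$, vanish on the same line, and are positive at $v=w$. $\square$

We next show how to turn a suitable closed curve into a variational inequality. The proof of Lemma 3 uses Minty's transformation [15]. For strictly short extensions compare [11].

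**Lemma 3** *Every nonempty compact strictly monotone set $M\subset\mathbf R^d\times\mathbf R^d$ lies in the graph of a continuous strictly monotone mapping $\mathbf R^d\to\mathbf R^d$.*

*Proof* On the compact set $D=\{x+y:(x,y)\in M\}$ put $H(x+y)=x-y$. This mapping is well defined and *strictly short*, that is, $|Ha-Hb|<|a-b|$ for $a\neq b$.

Let $a\notin D$, and let $u$ minimize $\Theta(u)=\max_{k\in D}(|u-Hk|^2-|a-k|^2)$. By the optimality condition, $u$ is a convex combination $\sum\lambda_iHk_i$, where the $k_i$ are distinct points at which the maximum is attained and $\lambda_i>0$. Consequently

$$\Theta(u)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\big(|Hk_i-Hk_j|^2-|k_i-k_j|^2\big)-\Big|a-\sum_i\lambda_ik_i\Big|^2<0 .$$

So $H$ has a strictly short extension to $D\cup\{a\}$.

Apply this twice and then use Kirszbraun's theorem. For each pair $a\ne b$ in $\mathbf R^d$ we obtain a nonexpansive extension of $H$ which strictly decreases $|a-b|$, and hence also the distance of all nearby pairs. Countably many such extensions $H_1,H_2,\dots$ cover all pairs. Thus $\sum_i2^{-i}H_i$ is a strictly short extension to $\mathbf R^d$. Composing it with the projection onto a large ball, we obtain a bounded strictly short extension, again denoted by $H$.

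The mapping $h(a)=(a+Ha)/2$ is continuous, injective and proper. It is onto by Brouwer's theorem, so it is a homeomorphism. The required mapping is $h(a)\mapsto(a-Ha)/2$. $\square$

**Lemma 4** *Let $Y\subset E$ be a finite-dimensional subspace. Let $x:\mathbf R\to Y$ be a $T$-periodic $C^1$ curve, and let $z\in Y\setminus\operatorname{conv}x(\mathbf R)$. Suppose that*

$$\langle x(t)-x(s),J\dot x(t)-J\dot x(s)\rangle<0\quad(0<t-s<T),\qquad \langle x(t)-z,J\dot x(t)\rangle<0\quad(t\in\mathbf R). \tag{6}$$

*Then there are a simplex $C\subset Y$ with vertex $z$ and a continuous strictly monotone $F:C\to E^*$ such that $S=\{z\}$, (5) holds, and $x$ is a trajectory lying in the interior of $C$ relative to $Y$.*

*Proof* The functionals $\ell\in Y^*$ which are positive on $x(\mathbf R)-z$ form a nonempty open set. Choose a basis $\ell_1,\dots,\ell_d$ of $Y^*$ in this set, and put $\ell=\sum\ell_i$. For large $R$, the simplex

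$$C=\{w\in Y:\langle w-z,\ell_i\rangle\ge0\text{ for all }i,\ \langle w-z,\ell\rangle\le R\}$$

contains the curve in its relative interior.

By (6), the pairs $(x(t),-J\dot x(t)|_Y)$ together with $(z,\gamma\ell)$ form a compact strictly monotone set when $\gamma>0$ is small. Extend this set by Lemma 3. Then compose with a linear extension operator $Y^*\to E^*$ to obtain $F$.

There is $\alpha>0$ with $\langle v,F(z)\rangle\ge\alpha\|v\|$ on $T_C(z)$. Hence $z\in S$. Strict monotonicity gives $S=\{z\}$, and (5) follows. Finally, $T_C(x(t))=Y$ and $F(x(t))+J\dot x(t)$ vanishes on $Y$. Therefore $G(x(t))=\dot x(t)$. $\square$

For the rest of this section, $Y$ is a three-dimensional smooth and strictly convex space which is not Euclidean, and $J$ is its duality mapping.

By James's theorem, there is $e\ne0$ for which $\{v:\langle e,Jv\rangle=0\}$ is not closed under addition. This set meets every line parallel to $e$, namely at the point of least norm. If it were contained in a plane, it would therefore be the whole plane. So *it is not contained in a plane*.

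Identify $Y$ and $Y^*$ with $\mathbf R^3$ so that the pairing is the dot product and $e=(0,0,1)$. Write

$$x=(\bar x,x_3),\qquad Ax=(Q\bar x,0),\qquad c(\theta)=(\cos\theta,\sin\theta).$$

An *odd curve* is a Lipschitz mapping $x:\mathbf R\to\mathbf R^3$ with $x(\theta+\pi)=-x(\theta)$. If $g$ is bounded and measurable and $g(\theta+\pi)=-g(\theta)$, then

$$\mathcal Ig(\theta):=-\tfrac12\int_\theta^{\theta+\pi}g$$

is the only odd curve with derivative $g$. For Lipschitz mappings $x$ and $u$ we put

$$m_{x,u}(s,t):=\langle x(t)-x(s),u(t)-u(s)\rangle .$$

We call $u$ an *expansive motion* of $x$ if $\langle\dot x,\dot u\rangle=0$ almost everywhere and $m_{x,u}\ge0$.

For small $|k|$, the equation $\|(\rho c(\theta),k)\|_{Y^*}=1$ has a unique positive solution $\rho=\rho(\theta,k)$, which is $C^1$ by the implicit function theorem. Given an odd curve $u$ and a small $\epsilon\ge0$, we define

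$$\begin{gathered}\rho=\rho(\theta,-\epsilon u_3(\theta)),\qquad y=(\rho\,c(\theta),-\epsilon u_3),\qquad \xi=J^*y,\\ \tau=\frac{\rho^2+\epsilon\langle\dot{\bar u},Q\bar y\rangle}{\langle\bar\xi,\bar y\rangle},\qquad x=\mathcal I(\tau\xi).\end{gathered} \tag{7}$$

Here $y$ and $\xi$ change sign under $\theta\mapsto\theta+\pi$, and $\tau$ is $\pi$-periodic. For $\epsilon=0$ these objects do not depend on $u$, and we give them the subscript $0$. In particular, $\dot x_0=\rho_0^2\xi_0$ is continuous.

**Lemma 5** *Let $\mathcal L$ be the set of odd curves with Lipschitz constant at most $L$. For all small $\epsilon$, (7) is well defined on $\mathcal L$, $\tau$ lies between two positive constants, and the following properties hold:*

(a) *as $\epsilon\to0$, we have $\xi\to\xi_0$ and $\dot x\to\dot x_0$ in $L^\infty$, uniformly for $u\in\mathcal L$;*

(b) *for fixed $\epsilon$, if $u_n\to u$ uniformly in $\mathcal L$, then $\xi_n\to\xi$ uniformly and $\tau_n\to\tau$ weakly$^*$ in $L^\infty$;*

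(c) *if $\langle\xi,\dot u\rangle=0$ almost everywhere, then $y=Ax-\epsilon u$.*

*Proof* The set $\mathcal L$ is uniformly bounded, $J^*$ is continuous, and $\langle\bar\xi,\bar y\rangle=1+\epsilon\xi_3u_3$. This gives the first assertions and (a). Property (b) follows because $\dot u_n\to\dot u$ weakly$^*$.

For (c), put $w=y+\epsilon u$, so that $w_3=0$. Since $\|y\|_{Y^*}=1$, we have $\langle\xi,\dot y\rangle=0$ almost everywhere. Thus $\langle\bar\xi,\dot{\bar w}\rangle=0$, and $\dot{\bar w}=\tau'Q\bar\xi$ for some scalar function $\tau'$. Pairing with $Q\bar y$ and using $\langle\dot{\bar y},Q\bar y\rangle=\rho^2$, we find $\tau'=\tau$. Hence $\dot w=A\dot x$. Both curves are odd, so $w=Ax$. $\square$

By (c), $Ax_0=y_0$. Consequently $\bar x_0=-Q\bar y_0$ runs once around the boundary of a symmetric, strictly convex planar body $D$ with $C^1$ boundary. The tangent angle $\omega$ can serve as a parameter on this boundary. So $\xi_0$ is a positive multiple of $(c(\omega),k_0(\omega))$, where $k_0$ is continuous and $k_0(\omega+\pi)=-k_0(\omega)$.

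By the choice of $e$, the vectors $\xi_0(\theta)$ do not lie in one plane. We draw two conclusions:

- $k_0$ is not a linear combination of $\cos\omega$ and $\sin\omega$;
- the origin is an interior point of $K:=\operatorname{conv}x_0(\mathbf R)$.

The first will be used to lengthen short chords, and the second to lengthen long ones.

**Lemma 6** *There are $\delta\in(0,\pi)$ and a continuous, odd, positively homogeneous field $X$ on $\{\xi:\bar\xi\neq0\}$ with $\langle\xi,X(\xi)\rangle=0$ such that*

$$\langle\xi,X(\xi')\rangle+\langle\xi',X(\xi)\rangle>0 \tag{8}$$

*whenever $\xi,\xi'$ are linearly independent, $|\xi-\xi_0(s)|\le\delta$, $|\xi'-\xi_0(t)|\le\delta$ and $|s-t|\le\delta$.*

*Proof* The function $k_0$ has a nonzero Fourier coefficient of some odd order $n\ge3$. Choose a linear combination $Z_0$ of $\cos n\omega$ and $\sin n\omega$ such that $\int_0^\pi k_0(Z_0+Z_0'')\,d\omega=2\pi$. Then there is a $\pi$-periodic $C^1$ function $W_0$ with

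$$W_0'=k_0(Z_0+Z_0'')-2.$$

Fix $\nu>0$ with $\nu k_0^2\le1$. At the point $\xi=(c(\omega),k)$ put

$$Z=Z_0(\omega)-\nu k,\qquad W=W_0(\omega)-kZ_0'(\omega),\qquad X(\xi)=\big(-kZ\,c(\omega)+W\,Qc(\omega),\ Z\big),$$

and extend $X$ by positive homogeneity. This field is odd and orthogonal to $\xi$. It is $C^1$ in $(\omega,k)$, and

$$\begin{aligned}\langle d\xi,dX\rangle&=-kZ\,d\omega^2+d\omega\,dW+dk\,dZ\\&=\big(W_0'-k(Z_0+Z_0'')+\nu k^2\big)\,d\omega^2-\nu\,dk^2 .\end{aligned}$$

On the graph of $k_0$, this form is at most $-d\omega^2-\nu\,dk^2$. By compactness, $\langle\xi-\xi',X(\xi)-X(\xi')\rangle<0$ for distinct points $\xi,\xi'$ of the cylinder $|\bar\xi|=1$ which are close enough to each other and to the graph. This inequality is (8), and (8) is unchanged when $\xi$ and $\xi'$ are multiplied by positive numbers. $\square$

**Lemma 7** *Let $\delta\in(0,\pi)$. There are an odd curve $u_0$, a point $z\in\mathbf Re\setminus K$ and a constant $L_0$ with the following properties:*

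(a) *$m_{x_0,u_0}(s,t)>0$ for $\delta\le t-s\le\pi$, and $\langle x_0(\theta)-z,u_0(\theta)\rangle>0$ for all $\theta$;*

(b) *given $\eta>0$, every odd curve $x$ with $\|\dot x-\dot x_0\|_\infty$ small enough has an odd expansive motion $v$ with Lipschitz constant at most $L_0$ and $\|v-u_0\|_\infty\le\eta$.*

*Proof* The proof has four steps.

*Step 1: hinges.* Let $p,q$ be points of an odd curve $x$ with $\bar p\ne\bar q$. Suppose that $a$ and $b$ are affine functions on $\mathbf R^3$ which vanish at $p$ and $q$ and satisfy the following conditions:

- $a$ depends only on $\bar w$, and $|\nabla a|=1$;
- $a$ is positive on one open arc of the curve between $p$ and $q$, called the *cap*, and negative on the other;
- $b(w)=b_0(\bar w)-w_3$, and $b\geq0$ on the curve.

Put $R(w)=b(w)\nabla a-a(w)\nabla b$. This affine field has a skew linear part and vanishes at $p$ and $q$. It does not change when a multiple of $a$ is added to $b$. So, once the sign of $a$ is fixed, it is determined by $p$ and $q$ and depends continuously on them.

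Define the *hinge motion* $h$ by $h(\theta)=R(x(\theta))$ on the cap and $h(\theta)=0$ elsewhere. It is Lipschitz, $\langle\dot x,\dot h\rangle=0$ almost everywhere, and $m_{x,h}$ vanishes for pairs in the same closed arc. For arbitrary $w,w'$ we have

$$\langle w-w',R(w)\rangle=a(w)b(w')-b(w)a(w'). \tag{9}$$

Hence $m_{x,h}\ge0$ also for pairs in opposite arcs. Thus $h$ is an expansive motion of $x$. So is the odd curve $\hat h(\theta):=h(\theta)-h(\theta+\pi)$, because

$$m_{x,\hat h}(s,t)=m_{x,h}(s,t)+m_{x,h}(s+\pi,t+\pi). \tag{10}$$

*Step 2: edges of $K$.* By an *edge* we mean a nondegenerate segment $[p,q]=K\cap\{b=0\}$, where $b(w)=b_0(\bar w)-w_3$ is affine and nonnegative on $K$. Its endpoints lie on $x_0$. Since $D$ is strictly convex, $b>0$ at all other points of $x_0$, and the edge defines a hinge.

The chord $[\bar p,\bar q]$ does not contain the origin. Otherwise $q=-p$, and $0$ would be a boundary point of $K$. We fix the sign of $a$ by $a(0)<0$.

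We claim that, for distinct points $w^0,w^1$ of $x_0$, some edge has either $w^0,w^1$ or $-w^0,-w^1$ in opposite open arcs.

Let $U(o)=\max\{r:(o,r)\in K\}$ for $o\in D$, and put $g(s)=U((1-s)\bar w^0+s\bar w^1)$. This function is concave and continuous on $[0,1]$, with $g(0)=w^0_3$ and $g(1)=w^1_3$. The lower boundary of $K$ is the graph of $-U(-\,\cdot)$. It has the same values at $\bar w^0$ and $\bar w^1$, and it lies strictly below $U$ over the interior of $D$. So the upper and lower boundaries cannot both be affine over $[\bar w^0,\bar w^1]$. Replacing the two points by their negatives if necessary, we may assume that $g$ is not affine.

There is then a slope $\sigma$ such that $g(s)-\sigma s$ has a unique maximizer, and this maximizer lies in $(0,1)$. Let $o\in\operatorname{int}D$ be the corresponding point. Extend the supporting line of slope $\sigma$ to a supporting plane $\{b=0\}$ of $K$. The plane is not vertical, because $o\in\operatorname{int}D$.

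The projection of $K\cap\{b=0\}$ is a compact convex set whose extreme points lie on $\partial D$. It meets the line through $\bar w^0$ and $\bar w^1$ only at $o$. As $o$ is not extreme, it is an inner point of a segment of this set which crosses the line. Any point of the set not collinear with that segment would produce further points on the line. The set is therefore a chord of $D$ crossing $[\bar w^0,\bar w^1]$, and the claim follows.

*Step 3: proof of (a).* Put $z_0=U(0)e$, a boundary point of $K$. Let $h$ be the hinge motion of an edge. We have $a(\pm z_0)<0$ and $b(\pm z_0)\ge0$. By (9), both terms on the right of

$$\langle x_0(\theta)-z_0,\hat h(\theta)\rangle=\langle x_0(\theta)-z_0,h(\theta)\rangle+\langle x_0(\theta+\pi)+z_0,h(\theta+\pi)\rangle$$

are nonnegative. Their sum is positive if $x_0(\theta)$ or $-x_0(\theta)$ lies in the cap. By Step 2 applied to these two points, this happens for some edge.

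Likewise, by Step 2, (9) and (10), for each pair with $\delta\le t-s\le\pi$ some edge gives $m_{x_0,\hat h}(s,t)>0$.

By compactness, a finite sum $u_0=\sum_i\hat h_i$ satisfies the inequalities in (a) with $z_0$ in place of $z$. They remain true for $z=\lambda z_0$ with $\lambda>1$ close to $1$, and this point is outside $K$.

*Step 4: proof of (b).* Let $x_n$ be odd curves with $\dot x_n\to\dot x_0$ in $L^\infty$, and let $[p,q]$ be an edge with hinge motion $h$. It suffices to show that, along a subsequence, the curves $x_n$ have hinge motions converging uniformly to $h$, whose fields $R_n$ converge to $R$. Indeed, (b) then follows by contradiction, with a constant $L_0$ depending only on $x_0$ and the finitely many edges chosen in Step 3.

Put $K_n=\operatorname{conv}x_n(\mathbf R)$ and $o=(\bar p+\bar q)/2$. There are $\eta_n\to0$ with $(1-\eta_n)K\subset K_n\subset(1+\eta_n)K$, and $U$ is continuous at $o$. So the highest point of $K_n$ over $o$ tends to $(p+q)/2$. For large $n$, this highest point is a convex combination of at most four points of $x_n$ lying in a nonvertical supporting plane of $K_n$.

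Pass to a subsequence along which these points and their weights converge. The limit points with positive weight lie on $x_0$ and on $\{b=0\}$, so they are $p$ and $q$, and both occur. We obtain points $p_n\to p$ and $q_n\to q$ of $x_n$ in a common upper supporting plane of $K_n$.

The corresponding functions $a_n$ tend to $a$. The function $a\circ x_0$ has exactly two zeros per period, and its derivative does not vanish there. Since $\dot x_n\to\dot x_0$ in $L^\infty$, for large $n$ the function $a_n\circ x_n$ is strictly monotone near these zeros and does not vanish elsewhere. Thus $p_n$ and $q_n$ define a hinge of $x_n$, and the required convergence follows from Step 1. $\square$

## 4 Main Results

We begin with the spaces in which following $G$ always succeeds. The Hilbert case is a standard Fejér argument and is included for completeness.

**Theorem 1** *Let $E$ be a Hilbert space or let $\dim E\le2$. If $F$ is monotone and continuous and $S$ is weak sharp, then every trajectory terminates.*

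*Proof* Let $N$ be the given norm in the Hilbert case, and the norm of Lemma 2 otherwise. By Lemmas 1 and 2, $N(x(t)-z)$ is nonincreasing for every $z\in S$. In particular, the trajectory is bounded, and it is constant once it meets $S$.

Let $z(t)$ be an $N$-nearest point of $S$ to $x(t)$, and put $d(t)=N(x(t)-z(t))$. The points $z(t)$ lie in a compact subset of $S$. In the plane this holds because they are bounded. In the Hilbert case $z(\cdot)$ is continuous, and it converges as $t\to\infty$ because

$$\|z(t)-z(s)\|^2\le\|x(t)-z(s)\|^2-d(t)^2\le d(s)^2-d(t)^2\qquad(s\le t).$$

Put $w(t)=x(t)-z(t)$. By Lemma 1 and the equivalence of the two norms, there is $\beta>0$ with $\langle w,J\dot x\rangle\le-\beta\|w\|$ almost everywhere.

It follows that, for some $\kappa>0$, we have $N'(w;\dot x)\le-\kappa$ at almost every time at which $w\ne0$. In the Hilbert case this is immediate. In the plane, $\|\dot x\|\le\|F(x)\|\le M$ for some $M$. By Lemma 2, the continuous function $N'(w;v)$ is negative on the compact set

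$$\{(w,v):\|w\|=1,\ \|v\|\le M,\ \langle w,Jv\rangle\le-\beta\},$$

and it is unchanged when $w$ is multiplied by a positive number.

Since $d(t+r)\le N(x(t+r)-z(t))$, we obtain $\dot d\le-\kappa$ almost everywhere on $\{d>0\}$. Hence $d$ vanishes in finite time. $\square$

The next theorem is the core of the converse.

**Theorem 2** *Every three-dimensional smooth and strictly convex space $Y$ which is not Euclidean contains a periodic $C^1$ curve $x$ of unit speed and a point $z\notin\operatorname{conv}x(\mathbf R)$ satisfying (6).*

*Proof* Take $X$ and $\delta$ from Lemma 6, and take $u_0,z,L_0$ from Lemma 7 for this $\delta$. By compactness there is $\eta>0$ such that any odd curves $x,u$ with $\|x-x_0\|_\infty\le\eta$ and $\|u-u_0\|_\infty\le2\eta$ satisfy

$$m_{x,u}(s,t)>0\ \ (\delta\le t-s\le\pi),\qquad\langle x(\theta)-z,u(\theta)\rangle>0\ \ (\theta\in\mathbf R),\qquad z\notin\operatorname{conv}x(\mathbf R). \tag{11}$$

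Multiplying $X$ by a positive constant, we may assume that $|X|\le\min\{1,\eta/\pi\}$ on a neighborhood of $\dot x_0(\mathbf R)$.

Let $\mathcal L$ be the set in Lemma 5 with $L=L_0+1$. It is convex and compact in the uniform norm. By Lemma 5(a), we can fix $\epsilon>0$ so small that, for every $u\in\mathcal L$, the objects in (7) have the following properties:

- $\|x-x_0\|_\infty\le\eta$ and $\|\xi-\xi_0\|_\infty\le\delta$;
- Lemma 7(b) applies to $x$;
- the odd curve $w_u:=\mathcal I(X(\dot x))=\mathcal I(\tau X(\xi))$ has Lipschitz constant at most $1$, and $\|w_u\|_\infty\le\eta$.

Let $\mathcal H(u)$ be the set of odd expansive motions $v$ of $x$ with Lipschitz constant at most $L_0$ and $\|v-u_0\|_\infty\le\eta$. It is convex, and it is nonempty by Lemma 7(b). Put

$$\Phi(u):=w_u+\mathcal H(u)\subset\mathcal L.$$

By Lemma 5(b), the curves $x$ and $w_u$ depend continuously on $u$. The condition $\langle\dot x,\dot v\rangle=0$ is equivalent to $\langle\xi,\dot v\rangle=0$, which is preserved when $\xi$ converges uniformly and $\dot v$ converges weakly$^*$. Thus $\Phi$ has a closed graph. By the Fan–Glicksberg theorem, there is $u\in\mathcal L$ with

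$$u=w_u+v,\qquad v\in\mathcal H(u).$$

For this $u$ we have $\langle\xi,\dot u\rangle=0$ almost everywhere. Lemma 5(c) therefore gives

$$y=Ax-\epsilon u. \tag{12}$$

Also $\|u-u_0\|_\infty\le2\eta$, so (11) holds.

It remains to consider pairs with $0<t-s\le\delta$. For distinct $\theta,\theta'\in[s,t]$, the vectors $y(\theta)$ and $y(\theta')$ are linearly independent. Hence so are $\xi(\theta)$ and $\xi(\theta')$. By (8),

$$\begin{aligned}m_{x,u}(s,t)&\ge m_{x,w_u}(s,t)\\&=\tfrac12\int_s^t\!\!\int_s^t\tau(\theta)\tau(\theta')\big[\langle\xi(\theta),X(\xi(\theta'))\rangle+\langle\xi(\theta'),X(\xi(\theta))\rangle\big]\,d\theta\,d\theta'>0 .\end{aligned}$$

Together with (11) and periodicity, this shows that $m_{x,u}(s,t)>0$ whenever $0<t-s<2\pi$. Since $A$ is skew and $Az=0$, (12) yields

$$m_{x,y}(s,t)=-\epsilon\,m_{x,u}(s,t)<0,\qquad\langle x-z,y\rangle=-\epsilon\langle x-z,u\rangle<0 .$$

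Finally, introduce the new time $\int_0^\theta\tau$. The velocity of $x$ becomes the continuous unit vector $\xi=J^*y$, and the last two inequalities become (6). $\square$

**Theorem 3** *Let $Y\subset E$ be a subspace with $3\le\dim Y<\infty$ whose norm is not Euclidean. There are a simplex $C\subset Y$ and a continuous strictly monotone mapping $F:C\to E^*$ such that*

(i) *$S$ consists of one vertex of $C$ and is weak sharp;*

(ii) *(3) has a nonconstant periodic $C^1$ trajectory in the interior of $C$ relative to $Y$.*

*Proof* The parallelogram law fails in $Y$, and hence in some three-dimensional subspace of $Y$. Apply Theorem 2 in that subspace. Its duality mapping is obtained from $J$ by restriction, so (6) holds in $E$. Lemma 4 completes the proof. $\square$

**Theorem 4** *For a smooth, strictly convex and reflexive Banach space $E$, the following statements are equivalent:*

(i) *for every continuous monotone problem (1) with a nonempty weak sharp solution set, every trajectory terminates;*

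(ii) *no continuous strictly monotone problem (1) on a tetrahedron in $E$ has both a weak sharp solution and a nonconstant periodic trajectory;*

(iii) *$E$ is a Hilbert space or $\dim E\le2$.*

*Proof* Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, then $E$ has a non-Euclidean subspace of dimension three. Theorem 3 then shows that (ii) fails. $\square$

*Remark 1* Let $\dim E<\infty$ and let $F$ be Lipschitz. For a trajectory in $\operatorname{int}C$, put $y(t)=F(x(t))$. Then $\|\dot x\|=\|y\|$, and almost everywhere

$$\tfrac12\tfrac{d}{dt}\|y\|^2=\langle J^*y,\dot y\rangle=-\langle\dot x,\dot y\rangle\le0 .$$

On a periodic trajectory this forces $\langle\dot x,\dot y\rangle=0$, which is the reason for preserving arc length in Section 3. It also shows that a Lipschitz *strongly* monotone mapping has no nonconstant periodic trajectory in $\operatorname{int}C$.

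*Remark 2* Suppose that $F=\nabla f$ for a convex $C^1$ function $f$ on $E$, and that (5) holds. Then $\alpha:=\inf_{C\setminus S}\|G\|$ is positive by item 4 of Section 2. By (4), $\frac d{dt}f(x(t))\le-\alpha^2$ for almost every $t$ with $x(t)\notin S$. Since $S$ is the set of minimizers of $f$ on $C$, every trajectory terminates, whatever the norm. Theorem 3 shows that "gradient of a convex function" cannot be weakened here to "paramonotone".

## 5 Applications

We first compare (3) with the proximal point algorithm

$$x_{n+1}=\Pi_C\big(J^*(Jx_n-r_nF(x_{n+1}))\big). \tag{13}$$

By [13, Theorem 2(i)], if $E$ is uniformly smooth and uniformly convex, $F$ is continuous and paramonotone, (5) holds and $\liminf r_n>0$, then $x_n\in S$ for all large $n$. Combining this with Theorem 3 gives the following result.

**Corollary 1** *Let $E$ be a uniformly smooth and uniformly convex Banach space of dimension at least three which is not a Hilbert space. There is a continuous strictly monotone problem (1) on a tetrahedron such that*

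(i) *the algorithm (13) terminates from every initial point whenever $\liminf r_n>0$;*

(ii) *the system (3) has a periodic trajectory which never meets $S$.*

In $L_p$ the periodic trajectory can be written down without a fixed point argument. It is a travelling wave.

*Example 1* Let $E=L_p(\mathbf R/2\pi\mathbf Z)$ with $1<p<\infty$ and $p\ne2$. Put

$$u(s)=\sin s+\epsilon\cos3s,\qquad x(t)=u(\cdot+t),\qquad g=\|u'\|_p^{2-p}|u'|^{p-2}u'.$$

Then $J\dot x(t)=g(\cdot+t)$. With integrals taken over one period, let

$$\alpha_1=\int g(s)\sin s\,ds,\qquad\alpha_3=\epsilon\int g(s)\cos3s\,ds.$$

Since $\int u''g=0$, we have $\alpha_1=-9\alpha_3$. Moreover,

$$\int|\cos s|^{p-2}\cos s\,\cos3s\,ds=\frac{p-2}{p+2}\int|\cos s|^p\,ds.$$

Hence $\alpha_3>0$ when $\epsilon$ is small and has the sign of $p-2$. For $0<t<2\pi$,

$$\begin{aligned}\langle x(t)-x(0),J\dot x(t)-J\dot x(0)\rangle&=2\alpha_1(1-\cos t)+2\alpha_3(1-\cos3t)\\&=4\alpha_3\Big(\sin^2\frac{3t}2-9\sin^2\frac t2\Big)<0 .\end{aligned}$$

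Let $z$ be the constant function $1$. It is not in the convex hull of the curve, whose points have mean zero. Since $g(s+\pi)=-g(s)$, we have $\int g=0$, and so

$$\langle x(t)-z,J\dot x(t)\rangle=\alpha_1+\alpha_3=-8\alpha_3<0.$$

By translation invariance, (6) holds. Apply Lemma 4 in the span of $1,\cos s,\sin s,\cos3s,\sin3s$. It shows that $x$ is a trajectory of a continuous strictly monotone problem whose unique solution $z$ is weak sharp.
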